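# Iteratively Reweighted Least Squares on $\ell_p$ Regression: Does Any Fixed Step Size Work for $p>2$?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteratively reweighted least squares (IRLS) is the classical solver for $\ell_p$ regression. For $2<p<3$ it converges when started near the solution. For larger $p$ the same is true once the step is suitably damped, as in Newton's method. We ask whether these local guarantees are global, and prove that they are in one dimension. In general they are not. For every $p>2$ and every locally stable step size, there is a dataset with unit-norm features on which the iteration, started from the least squares solution, converges to a stable cycle. For IRLS with any $2<p<3$, stable cycles exist in dimension three, with the shortest possible period of four. IRLS also cycles in $p$-Laplacian semi-supervised learning, on an unweighted graph with two labelled vertices.

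## 1 Introduction

Regression in the $\ell_p$ norm is a basic problem in statistics and machine learning, and the case $p>2$ underlies semi-supervised learning on graphs with few labels. Given examples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ with multiplicities $m_i>0$, the goal is to find the minimizer $w^*$ of

$$\mathcal L(w)=\frac1p\sum_i m_i|r_i(w)|^p,\qquad r_i(w)=x_i^\top w-y_i .$$

Throughout, $q=p-2>0$. IRLS freezes the weights $|r_i(w)|^q$ and solves the resulting least squares problem. Moving a fraction $\theta>0$ of the way to that solution gives

$$w^{t+1}=T(w^t),\qquad T(w)=w-\theta M(w)^{-1}\nabla\mathcal L(w),\qquad M(w)=\sum_i m_i|r_i(w)|^qx_ix_i^\top. \tag{1}$$

IRLS is the case $\theta=1$. Since $\nabla^2\mathcal L=(p-1)M$, Newton's method is the case $\theta=1/(p-1)$.

Call a dataset *regular* if $M(w)\succ0$ for all $w$. This holds whenever the features that occur with two different labels span $\mathbb R^d$. On a regular dataset,

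$$T(w)-w^*=(1-\gamma)(w-w^*)+o(\|w-w^*\|),\qquad \gamma:=(p-1)\theta .$$

The local stability threshold is therefore $\gamma=2$, whatever the data. For IRLS this is the well-known threshold $p=3$ (Osborne, 1985). Adil et al. (2019) report that IRLS converges reliably in practice for $2<p<3$. They also point out that the existing proof needs a start close to the solution, and that the usual Newton-type and homotopy variants have no guarantees. To our knowledge, the following question has remained open:

*Does IRLS converge globally for $2<p<3$? More generally, is there any $p>2$ and any fixed step size for which (1) converges on every regular dataset?*

Meng et al. (2025) studied the corresponding gap for gradient descent on logistic regression, and we adopt their approach. In one dimension, they obtain global convergence by excluding $2$-cycles. In higher dimensions, they show that skewed multiplicities can sustain a cycle even when all examples have the same norm. They also move cycles onto the sphere by padding the examples symmetrically.

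Multiplicities are especially effective for (1). Its threshold does not depend on them, while the equations of a prescribed cycle are linear in them. A cycle can thus be found by linear programming duality.

We first prove global convergence in one dimension for $\theta\le1$ and $\gamma<2$ (Theorem 1). We then answer both questions negatively: every $p>2$ and every $\gamma\in(0,2)$ admit a stable cycle that attracts the standard initializations (Theorem 2). Finally, we show that IRLS fails for every $2<p<3$ even on unweighted graphs with two labels (Theorem 3).

## 2 Related work

IRLS goes back to Lawson (1961). For $p<2$ the weighted quadratic majorizes the loss, so the method decreases it. This argument is unavailable for $p>2$. Early remedies were line search (Karlovitz, 1970) and Newton steps with a gradual increase of $p$ (Kahng, 1972; Burrus et al., 1994). Flores et al. (2022) use the latter for $p$-Laplacian learning.

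The global guarantees we know of change the algorithm. Adil et al. (2019) pad the weights adaptively and use a line search, Storn (2026) reweights the dual problem, and Livne (2026) uses safeguarded Newton-type steps. Damped Newton converges under a Hessian stability assumption, with a step size that depends on the instance (Karimireddy et al., 2018). In numerical analysis IRLS is called the Kačanov iteration, and Diening et al. (2020) analyze a relaxed version for $p\le2$.

The closest work in method is that of Meng et al. (2024, 2025). Three further ideas come from elsewhere. Goujaud et al. (2023) treat shift-symmetric cycles of the heavy-ball method as a convex feasibility problem. Our graph construction parallels the duality between stresses and infinitesimal motions of tensegrities (Roth and Whiteley, 1981). We stabilize it by periodic diagonal feedback, an idea from decentralized control (Anderson and Moore, 1981).

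## 3 Global convergence in one dimension

Let $\rho=1-\theta$ and $g(a,b)=|a|^q(b-\rho a)$. Whenever $M(w)\succ0$, we have $v=T(w)$ if and only if

$$\sum_i m_i\,g\big(r_i(w),r_i(v)\big)\,x_i=0. \tag{2}$$

We call the summands *forces*. A single inequality between forces controls $2$-cycles.

**Lemma 1.** *Let $\theta\le1$ and $\gamma\in(0,2)$. If $a>b$, then $g(b,a)\ge g(a,b)$, and the inequality is strict when $ab\ne0$.*

*Proof.* The difference equals
$$|b|^qa-|a|^qb+\rho\,(|a|^qa-|b|^qb).$$
If $a\ge0\ge b$, all terms are nonnegative, and the first is positive when $ab\neq0$. Otherwise, by homogeneity and the symmetry $(a,b)\mapsto(-b,-a)$, we may take $a=e^s$ and $b=e^{-s}$ with $s>0$. The difference becomes
$$2\sinh((1-q)s)+2\rho\sinh((1+q)s).$$
This is positive for $q<1$. For $q\ge1$, convexity gives $\sinh((q-1)s)\le\frac{q-1}{q+1}\sinh((q+1)s)$, and $\gamma<2$ says exactly that $\rho>\frac{q-1}{q+1}$. ∎

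**Theorem 1.** *Let $d=1$, let all $x_i\neq0$, and suppose the ratios $y_i/x_i$ take at least three values. If $p>2$, $\theta\le1$ and $\gamma\in(0,2)$, then (1) converges to $w^*$ from every initialization.*

*Proof.* Suppose $T(u)=v$ and $T(v)=u$. Put $a_i=r_i(u)$ and $b_i=r_i(v)$. Subtracting the two instances of (2) and taking the inner product with $u-v$ gives, in any dimension,

$$\sum_i m_i\,(a_i-b_i)\big(g(b_i,a_i)-g(a_i,b_i)\big)=0. \tag{3}$$

By Lemma 1, every $i$ has $a_i=b_i$ or $a_ib_i=0$. If $u\ne v$, every ratio $y_i/x_i$ therefore equals $u$ or $v$, contrary to our assumption. Hence there is no $2$-cycle.

The map $T$ is continuous, and $T(w)$ is a convex combination of $w$ and the ratios. So $T$ preserves any compact interval containing the ratios and $w^0$. Coppel (1955) proved that if a continuous self-map of a compact interval has no $2$-cycle, then every orbit converges to a fixed point. The only fixed point of $T$ is $w^*$. ∎

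This covers IRLS for $2<p<3$ and Newton's method for every $p>2$. Neither guarantee extends to all dimensions.

## 4 Counterexamples in higher dimensions

Where no residual vanishes, differentiating (2) gives $DT(w)=-M(w)^{-1}N(w)$, with

$$N(w)=\sum_i m_i\,\partial_1g\big(r_i(w),r_i(T(w))\big)x_ix_i^\top,\qquad \partial_1g(a,b)=|a|^q\Big(q\Big(\frac ba-\rho\Big)-\rho\Big). \tag{4}$$

A *stable cycle* is an orbit of period greater than one on which no residual vanishes and the product of the Jacobians has spectral radius below one. We use two standard facts, stated in Appendix C. Stable cycles persist under small perturbations (Fact 1), and positive spanning can be checked by duality (Fact 2).

**Theorem 2.** *For every $p>2$ and every $\gamma\in(0,2)$, there is a regular dataset with unit-norm features and integer multiplicities on which (1) converges to a stable cycle, both from $w^0=0$ and from the least squares solution. For IRLS, one can take $d=4$ and period $4$.*

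*Proof.* We have $\theta\in(0,2)$, and $\theta=1$ forces $p<3$. Propositions 1 and 2 below therefore supply a dataset in some $\mathbb R^d$ with a stable cycle. Translate $w$ so that $0$ lies on the cycle, and discard examples with $x_i=0$. Divide each example by $\|x_i\|$ and multiply its multiplicity by $\|x_i\|^p$. This leaves $T$ unchanged.

To move the least squares solution while keeping unit norms, we adapt the padding of Meng et al. (2025). Append a zero coordinate to every feature. For $j=1,\dots,d$ and all four choices of signs, add the example
$$\Big(\big(\epsilon e_j,\ \pm\sqrt{1-\epsilon^2}\big),\ \pm\epsilon Y\Big)\qquad\text{with multiplicity }\epsilon^{-2-q/2}.$$
The new dataset is regular. Let $z$ be the last parameter multiplied by $\sqrt{1-\epsilon^2}/\epsilon$. The iteration commutes with this change of variables, and the objective becomes
$$\mathcal L(w)+\frac{\epsilon^{q/2}}p\sum_{j,\pm,\pm}|w_j\pm z\pm Y|^p .$$
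It is even in $z$. Hence $\{z=0\}$ is invariant and the Jacobian is block diagonal there. By (4), the multiplier in the $z$ direction during a step $w\to v$ is
$$-\frac{\sum_{j,\pm}\partial_1g(w_j\pm Y,\ v_j\pm Y)}{\sum_{j,\pm}|w_j\pm Y|^q}.$$
As $Y\to\infty$, this tends to $\rho-q\theta=1-\gamma$, uniformly for bounded $w,v$. Fix a large $Y$ for which its modulus is below one near the cycle.

As $\epsilon\to0$, the map on $\{z=0\}$ converges to the original map in $C^1$ near the cycle. The new examples add $4\epsilon^{-q/2}\sum_j(w_j^2+z^2+Y^2)$ to the sum of squares, so the least squares solution has $z=0$ and $w\to0$. By Fact 1, for small $\epsilon$ both initializations converge to a stable cycle.

Finally, replace the multiplicities by nearby rationals and clear denominators. The conclusion is preserved by Fact 1 and continuity. ∎

The theorem also applies to homotopy in $p$. If the first stage runs (1) from the least squares solution at a predetermined exponent, that stage can fail to converge, however close the exponent is to $2$.

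### 4.1 A counterexample for IRLS in $d=3$

**Proposition 1.** *Let $2<p<3$ and $\theta=1$. There is a regular dataset in $\mathbb R^3$ with a stable $4$-cycle along which $DT=0$.*

*Proof.* Identify $\mathbb R^3$ with $\{w\in\mathbb R^4:\sum_tw_t=1\}$, with indices taken modulo $4$. An example is then a vector $r\in\mathbb R^4$. Its residual is $\langle r,w\rangle$ and its feature is $\Pi r$, where $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. We aim for the cycle $e_0\to e_1\to e_2\to e_3\to e_0$.

Let $(Sr)_t=r_{t+1}$. We include each example together with its shifts, at equal multiplicity, so only the step $e_0\to e_1$ needs checking. The shifts of $r$ contribute to (2) and (4) the amounts
$$F_r=\sum_t|r_t|^qr_{t+1}\,\Pi S^tr,\qquad N_r=\sum_t q|r_t|^q\frac{r_{t+1}}{r_t}\,(\Pi S^tr)(\Pi S^tr)^\top .$$
We claim that the pairs $(F_r,N_r)$, over all $r$ with nonzero entries, positively span $\mathbf 1^\perp\times\mathrm{Sym}(\mathbf 1^\perp)$. Let $(c,B)$ be an element of this space with $\langle c,F_r\rangle+\langle B,N_r\rangle\ge0$ for all such $r$. By Fact 2, we must show that it is zero.

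Let $r_0\to0^\pm$ with the other entries fixed. Since $q<1$, the coefficient $|r_0|^qr_1/r_0$ diverges with either sign, while all other coefficients stay bounded. Thus $(\Pi r)^\top B\,\Pi r=0$ on a dense subset of $\{r_0=0\}$. Since $\Pi$ maps $\{r_0=0\}$ onto $\mathbf 1^\perp$, we get $B=0$.

By continuity, $\langle c,F_r\rangle\ge0$ now holds for every $r$. For $r=(1,a,b,0)$ it reads
$$a(c_0+c_1a+c_2b)+|a|^qb\,(c_0a+c_1b+c_3)\ge0 .$$
Taking $b=0$ and $a\to0^\pm$ gives $c_0=0$. Dividing by $|a|^q$ and letting $a\to0$ gives $b(c_1b+c_3)\ge0$ for all $b$, so $c_3=0$ and $c_1\ge0$. As $c\perp\mathbf 1$, we have $c_2=-c_1$. Taking $b=2a$ then gives
$$c_1a^2\,(4|a|^q-1)\ge0 ,$$
and small $a$ forces $c_1=0$. This proves the claim.

Start with the shifts of $e_0+\mathbf 1$ and $e_0+2\cdot\mathbf 1$, which make the dataset regular. By the claim, finitely many further examples cancel their total contribution to both (2) and (4). ∎

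**An explicit instance.** The cycle equations can be checked by hand for $p=5/2$. Take the following examples and their shifts.

| $r$ | multiplicity | $\sum_t\lvert r_t\rvert^{1/2}r_{t+1}S^tr$ |
|---|---|---|
| $(25,1,2,0)$ | $75$ | $(127,9,10,50)$ |
| $(25,-1,-2,0)$ | $50$ | $(-123,9,10,-50)$ |
| $(25,-1,0,0)$ | $21$ | $(-125,5,0,0)$ |
| $(25,1,0,0)$ | $4$ | $(125,5,0,0)$ |

The weighted sum of the last column is $1250\cdot\mathbf 1$, which $\Pi$ annihilates. The listed examples have nonzero residual at $e_0$ and their features span $\mathbf 1^\perp$, so $M(e_0)\succ0$. Hence IRLS has a $4$-cycle on these $600$ examples. We do not claim stability for this instance.

No stable cycle of IRLS with $2<p<3$ has period $2$ or $3$, in any dimension (Proposition 3 in Appendix C).

### 4.2 All other step sizes

**Proposition 2.** *Let $p>2$ and $\theta\in(0,2)\setminus\{1\}$. For every sufficiently large even $k$, there is a regular dataset in $\mathbb R^{k-1}$ with a stable $k$-cycle.*

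*Proof sketch.* Consider $k$ coordinates with a fixed sum, each penalized by $|w_j|^p$. A coordinate equal to zero has no weight. During one step all other coordinates are multiplied by $\rho$, and the zero coordinate absorbs the difference. The profile $(1,\rho,\dots,\rho^{k-2},0)$ thus almost travels around the ring, except that its tail misses zero by $\rho^{k-1}$. A mixture of slightly perturbed examples removes this error. A disturbance is multiplied by roughly $\rho$ at each step of its trip, which gives stability. The full proof is in Appendix A. ∎

## 5 Counterexamples on graphs

The preceding constructions choose their features freely. The main learning application is much more constrained. In $p$-Laplacian learning (El Alaoui et al., 2016), one minimizes
$$\mathcal L(w)=\frac1p\sum_{\{i,j\}\in E}m_{ij}|w_i-w_j|^p$$
over functions on a graph whose values are fixed at the labelled vertices. Every IRLS iterate obeys a maximum principle, and the usual initialization is the harmonic ($p=2$) solution. This structure does not prevent cycles.

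**Theorem 3.** *For every $2<p<3$, there is a connected simple unweighted graph, with exactly two labelled vertices carrying the labels $0$ and $1$, on which IRLS started from the harmonic solution converges to a stable cycle.*

*Proof sketch.* We first allow arbitrary weights and labels, and identify each vertex with its trajectory in $\mathbb R^4$. We construct a finite set of trajectories whose edge forces positively span the whole space. This yields a $4$-cycle.

Next we attach light edges to labels very close to the values on the cycle. Since $|r|^q$ has unbounded slope at zero, these edges act as arbitrary diagonal feedback on a small scale. Over several laps, such feedback can make the product of the Jacobians vanish.

Finally, we simulate all labels using only $0$ and $1$, and replace each weighted edge by parallel paths. The number and length of the paths give two parameters per edge. One reproduces the weight, and the other places the harmonic solution near the cycle. The full proof is in Appendix B. ∎

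## 6 Conclusion

The classical threshold $p=3$ for IRLS is global in one dimension but only local in general. No exponent $p>2$ and no fixed locally stable step size ensure convergence on all regular datasets, so a global guarantee requires assumptions on the data or a change to the iteration. Our examples are worst-case constructions, and they are consistent with the good behaviour seen in practice. We have not determined whether IRLS can cycle in dimension two for $p<3$, or whether the damped iterations can cycle on graphs.

## Appendix A. Proof of Proposition 2

Let $\alpha=|\rho|\in(0,1)$, let $k$ be large and even, and put $\sigma=\rho^{k-2}>0$. Implied constants depend only on $q$ and $\rho$. Indices are taken modulo $k$ and represented in $\{0,\dots,k-1\}$. As before, $S$ is the shift and $\Pi$ projects onto $\mathbf 1^\perp$. Let
$$U=(1,\rho,\dots,\rho^{k-2},0).$$
The parameter space is $U+\mathbf 1^\perp$, and the cycle will be $U\to SU\to S^2U\to\cdots$.

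**Step 1: the examples.** A *type* $(n,\epsilon)$ consists of $k$ examples of equal multiplicity, with residuals
$$\langle a_j,w\rangle=w_j+\epsilon\,(w_{j+n+1}-\rho w_{j+n}),\qquad j=0,\dots,k-1 .$$
We use the types
$$\begin{aligned}&n=1, &&\epsilon=\sigma(x-1),\quad x\in\{\tfrac12,\,2,\,-K\},\\ &2\le n\le k-2, &&\epsilon=\pm(1-\alpha)\sigma\alpha^{nq}.\end{aligned}$$
Here $K>0$ is fixed with $K^{1+q}/(K+1)>2^{1+q}$. This makes the three vectors $(x-1,|x|^qx)$ positively span $\mathbb R^2$.

For a given type, put $r_j=\langle a_j,U\rangle$, so that $\langle a_j,SU\rangle=r_{j+1}$. The difference $U_{l+1}-\rho U_l$ equals $1$ at $l=k-1$, equals $-\rho\sigma$ at $l=k-2$, and vanishes elsewhere. With $t=k-1-n$, it follows that
$$r=U+\epsilon e_t-\epsilon\rho\sigma e_{t-1}.$$
In particular $r_{k-1}=0$ and $\epsilon=O(\sigma\alpha^{nq})$. For $j\le k-2$ we have

$$|r_j|\asymp\alpha^j,\qquad r_{j+1}/r_j-\rho=O(\alpha^{k-j}). \tag{5}$$

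**Step 2: the forces positively span.** In the step $U\to SU$, a type contributes the force $F=\sum_jg_j\Pi a_j$, where $g_j=g(r_j,r_{j+1})$. Only the indices $j\in\{t-2,t-1,t,k-2\}$ can have $g_j\neq0$, and $g_{t-2}=O(\sigma^{2+q})$.

Write $\hat g_j=g_j/\sigma^{1+q}$. For $n=1$,
$$\hat g_{k-3}=\alpha^{-q}(x-1)+O(\sigma),\qquad \hat g_{k-2}=-\rho|x|^qx .$$
For $n\ge2$, using $|U_t+\epsilon|\le\alpha^{t-1}$,
$$\hat g_{t-1}=\pm(1-\alpha)+O(\sigma),\qquad|\hat g_t|\le\alpha(1-\alpha),\qquad\hat g_{k-2}=-\rho .$$

Suppose $h\perp\mathbf 1$ has $\|h\|_\infty=1$ and $\langle F,h\rangle\ge0$ for every type. Note that $\langle a_j,h\rangle=h_j+O(\sigma)$. The three types with $n=1$ give $h_{k-3},h_{k-2}=O(\sigma)$. The other types then give
$$|h_{t-1}|\le\alpha|h_t|+O(\sigma),\qquad 1\le t\le k-3.$$
Hence $h_j=O(\sigma)$ for all $j\le k-2$, and $h_{k-1}=O(k\sigma)$ because $h\perp\mathbf 1$. For large $k$ this contradicts $\|h\|_\infty=1$. So the forces positively span $\mathbf 1^\perp$.

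**Step 3: removing zero residuals.** Split each example into two of half the multiplicity, with residuals $\langle a_j,w\rangle\pm\delta$. For small $\delta>0$, the forces still positively span, and no residual vanishes on the intended cycle. By Fact 2, some positive multiplicities for the types, summing to one, make (2) hold for the step $U\to SU$. By symmetry, (2) then holds for every step.

Write $\mathbb E$ for the average over types with these multiplicities. By (4),
$$\partial_1g(\delta,r_0+\delta)+\partial_1g(-\delta,r_0-\delta)=O(\delta^q).$$
Thus, for fixed $k$ and $\delta\to0$, the forms $M(U)$ and $N(U)$ differ by $o(1)$ from the restrictions to $\mathbf 1^\perp$ of
$$M_0=\mathbb E\sum_{j\le k-2}|r_j|^qa_ja_j^\top,\qquad N_0=\mathbb E\sum_{j\le k-2}\partial_1g(r_j,r_{j+1})\,a_ja_j^\top .$$
This estimate and those below are uniform over the compact simplex of multiplicities. It therefore suffices to analyze $M_0$ and $N_0$.

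**Step 4: stability.** The linearized step $\xi\mapsto\xi'$ on $\mathbf 1^\perp$ is given by $M_0\xi'+N_0\xi=c\mathbf 1$ for some $c\in\mathbb R$. Put $Z=\|\xi\|_\infty+\|\xi'\|_\infty$.

Within a type, the $l$-th entry of $a_j$ is nonzero only for $j\equiv l,\ l-n,\ l-n-1$. In the last two cases $l\le j+n+1$, so $\alpha^{jq}|\epsilon|=O(\sigma\alpha^{lq})$. The $l$-th equation therefore reads
$$\lambda_l(\xi'_l-\kappa_l\xi_l)+O(\sigma\alpha^{lq}Z)=c,$$
where the first term is absent for $l=k-1$. For $l\le k-2$, equations (4) and (5) give
$$\lambda_l=\mathbb E|r_l|^q\asymp\alpha^{lq},\qquad|\kappa_l-\rho|\le C\alpha^{k-l}$$
for a constant $C$. The equation with $l=k-1$ gives $c=O(\sigma\alpha^{kq}Z)$. Using $\xi,\xi'\perp\mathbf 1$, we obtain
$$\begin{aligned}\xi'_l&=\kappa_l\xi_l+O(\sigma Z)\qquad(l\le k-2),\\ \xi'_{k-1}&=\rho\xi_{k-1}-\sum_{l\le k-2}(\kappa_l-\rho)\xi_l+O(k\sigma Z).\end{aligned}$$
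For large $k$, these imply $\|\xi'\|_\infty=O(\|\xi\|_\infty)$. In particular, $M_0$ is positive definite on $\mathbf 1^\perp$. So the features span, and the split dataset is regular.

Since $T$ commutes with $S$, the product of the Jacobians around the cycle is $J^k$, where $J=S^{-1}DT(U)$. That is, $(J\xi)_{l+1}=\xi'_l$. Let $\tau=\sqrt\alpha$ and define
$$\omega_0=1,\qquad\omega_{l+1}=\omega_l\,(\alpha+C\alpha^{k-l})/\tau\quad(l\le k-2),$$
so that $\omega_l\asymp\tau^l$. If $|\xi_l|\le\omega_l$ for all $l$, then $Z=O(1)$ and
$$|\xi'_l|\le\big(\tau+O(\tau^k)\big)\,\omega_{l+1}\quad(l\le k-2),\qquad|\xi'_{k-1}|=O(\tau^k).$$
For large $k$, the map $J$ is thus a contraction in the norm $\max_l|\xi_l|/\omega_l$. Fixing such a $k$ and then taking $\delta$ small completes the proof. ∎

## Appendix B. Proof of Theorem 3

Throughout this appendix, $\theta=1$ and $0<q<1$.

### B.1 A cycle on a weighted graph

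Identify a vertex with its $4$-periodic trajectory $a\in\mathbb R^4$. The labelled vertices are the constants $c\mathbf 1$. Define
$$G(r)_t=|r_{t-1}|^qr_t .$$
The four instances of (2) say that $\sum_bm_{ab}\,G(a-b)=0$ at each unlabelled vertex $a$.

Let $V$ be a finite set of nonconstant trajectories. Each possible edge has a force vector in $(\mathbb R^4)^V$. Call $\Phi:V\to\mathbb R^4$, extended by zero on the constants, *admissible* if

$$\langle G(a-b),\ \Phi(a)-\Phi(b)\rangle\ge0\qquad\text{for all }a,b\in V\cup\mathbb R\mathbf 1. \tag{6}$$

By Fact 2, the edge forces positively span if and only if the only admissible map is zero. Taking $b=c\mathbf 1$ with $c\to\pm\infty$ shows that every admissible map satisfies

$$\textstyle\sum_t\Phi_t(a)=0. \tag{7}$$

The first lemma lets us propagate the equation $\Phi=0$ from a few trajectories to any other.

**Lemma 2.** *Let $\mathcal A\subseteq\mathbb R^4$ contain the constants and a point of every open orthant. Suppose that $z\in\mathcal A$ whenever $\{G(z-a):a\in\mathcal A\}$ positively spans $\mathbb R^4$. Then $\mathcal A=\mathbb R^4$.*

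*Proof.* For $z$ near $0$, the vectors $G(z-a)$ meet every open orthant, so they positively span. Hence $\mathcal A$ contains a cube $(-R,R)^4$. Put $\ell=R/2$ and $\beta=2^{-1/q}\ell$.

Suppose $\mathcal A$ contains an open box $\prod_tI_t$ whose sides are longer than $2\ell$. We claim that it contains the box obtained by lengthening $I_0$ by $2\beta$ at both ends and shortening $I_3$ by $\beta$ at both ends.

Take $z$ in the new box, and choose $h$ with $0<|h|<2\beta$ and $z_0-h\in I_0$. Let $\phi$ satisfy $\langle G(z-a),\phi\rangle\ge0$ for all $a\in\mathcal A$. Choosing $z-a=(h,s,s',0)$ with small $s,s'$ gives
$$|h|^qs\,\phi_1+|s|^qs'\phi_2\ge0,$$
so $\phi_1=\phi_2=0$. Large constants give $\phi_0=-\phi_3$, as in (7). For a suitable $\ell'\in\{\ell,-\ell\}$, we may also choose $z-a=(h,0,\ell',\pm\beta)$. This gives
$$0\le\phi_3\,(\pm\ell^q\beta-\beta^qh)=\beta^q\phi_3\,(\pm2\beta-h).$$
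Thus $\phi=0$, and $z\in\mathcal A$.

Applying the claim and its three cyclic shifts in turn enlarges the cube from radius $R$ to $R+\beta$. The ratio $\beta/R$ is fixed, so repetition exhausts $\mathbb R^4$. ∎

**Lemma 3.** *There is a finite set $V$ on which the only admissible map is zero.*

*Proof.* Fix $\epsilon\in(0,1)$ with $\kappa:=3^q\epsilon^{1-q}<1/3$, and let
$$u=(2,\,-1-\epsilon,\,0,\,-1),\qquad v=(-2,-2,-1,-1).$$
Let $V_0$ consist of all shifts of $\pm u$ and $\pm v$, and put $B=V_0+\{\pm\frac12,\pm\frac32\}\mathbf 1$. The vectors $u-\frac12\mathbf 1$, $u+\frac12\mathbf 1$ and $v+\frac32\mathbf 1$ have sign patterns $(+,-,-,-)$, $(+,-,+,-)$ and $(-,-,+,+)$. So $B\cup\mathbb R\mathbf 1$ meets every open orthant.

*Intermediate vertices.* Consider the finitely many triples $(a,b,t)$ with $a,b\in B\cup\mathbb R\mathbf 1$, $a_{t-2}=b_{t-2}$ and $a_t>b_t$. Put $r=a-b$. For large $K$, let $r^\pm$ be $r$ with entry $t-1$ replaced by $\pm K$. Then $r=\lambda r^++(1-\lambda)r^-$ for some $\lambda\in(0,1)$. Since $r_{t-2}=0$,
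$$G(r^+)=G(r^-)=K^qr_t\,e_t+|r_t|^qr_{t+1}\,e_{t+1}.$$
Add the vertex $z=b+\lambda r^+$. Applying (6) to $(z,b)$ and $(a,z)$, rescaling and adding gives

$$\langle G(r^+),\ \Phi(a)-\Phi(b)\rangle\ge0. \tag{8}$$

*Vanishing on $B$.* We claim that for some $K$, every map admissible on $B$ and these intermediate vertices vanishes on $B$. Otherwise, normalize so that $\max_{a\in B}\|\Phi(a)\|_\infty=1$, and pass to a limit on $B$ along a sequence $K\to\infty$. The limit satisfies (6) and (7) on $B$. Dividing (8) by $K^q$ shows that it also satisfies

$$a_{t-2}=b_{t-2},\quad a_t>b_t\quad\Longrightarrow\quad\Phi_t(a)\ge\Phi_t(b). \tag{9}$$

Comparison with the constant $a_{t-2}\mathbf 1$ gives, whenever $a_t\ne a_{t-2}$,

$$(a_t-a_{t-2})\,\Phi_t(a)\ge0. \tag{10}$$

These conditions are invariant under shifts, translation by constants, and $\Phi\mapsto-\Phi(-\,\cdot\,)$. It is therefore enough to bound $\Phi$ at the copies of $u$ and $v$ in one translate of $V_0$. We omit the translation from the notation.

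1. We have $G(u+\mathbf 1)=(0,-3^q\epsilon,\epsilon^q,0)$. So (6) gives $\Phi_2(u)\ge\kappa\Phi_1(u)\ge-\kappa$. By symmetry, the shift $a$ of $-u$ with $(a_{t-2},a_t)=(-2,0)$ has $\Phi_t(a)\le\kappa$.
2. For $t=2,3$ we have $(v_{t-2},v_t)=(-2,-1)$. Comparison with this $a$ through (9), together with (10), gives $0\le\Phi_t(v)\le\kappa$.
3. By (7) and (10), it follows that $-2\kappa\le\Phi_0(v),\Phi_1(v)\le0$.
4. Since $u_3=v_3$ and $u_1>v_1$, (9) gives $\Phi_1(u)\ge-2\kappa$.
5. By (10), $\Phi_1(u),\Phi_2(u)\le0\le\Phi_0(u),\Phi_3(u)$. So (7) gives $\|\Phi(u)\|_\infty\le3\kappa$.

Hence $1\le3\kappa$, a contradiction. Fix a $K$ for which the claim holds.

*Vanishing elsewhere.* Start from $B\cup\mathbb R\mathbf 1$, and repeatedly adjoin points $z$ for which the vectors $G(z-a)$, over finitely many earlier points $a$, positively span $\mathbb R^4$. The set of points reachable in finitely many steps satisfies the hypotheses of Lemma 2, so it is all of $\mathbb R^4$.

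Let $V$ consist of $B$, the intermediate vertices, and the finitely many points used to reach them, omitting constants. An admissible map on $V$ vanishes on $B$. By (6), it then vanishes at each adjoined point in turn. ∎

Choose finitely many edges whose forces positively span, including all edges within $V$. Perturb the trajectories so that their $4|V|$ values differ from each other and from the labels used. By Fact 2, the forces still positively span, and some strictly positive weights balance them.

We obtain a connected weighted graph with a $4$-cycle $w^0,\dots,w^3$ on which no residual vanishes. Write $M_t=M(w^t)$ and $N_t=N(w^t)$, with $t$ taken modulo $4$. Each $M_t$ is an irreducible, positive definite Dirichlet Laplacian, so $M_t^{-1}$ has positive entries.

### B.2 Making the cycle stable

**Lemma 4.** *Let $\xi_1,\dots,\xi_n$ be distinct reals. Functions of the form $c+\sum_l\mu_l|\xi-\zeta_l|^q$, with finitely many $\mu_l>0$ and $\zeta_l\notin\{\xi_s\}$, attain arbitrary values and first derivatives at these points.*

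*Proof.* Suppose the functional $f\mapsto\sum_s\big(\alpha_sf(\xi_s)+\beta_sf'(\xi_s)\big)$ is nonnegative on this family. Constants give $\sum_s\alpha_s=0$. Taking $f=|\cdot-\zeta|^q$ with $\zeta\to\xi_s^\pm$ gives $\beta_s=0$. Hence $\psi(\zeta)=\sum_s\alpha_s|\xi_s-\zeta|^q$ is nonnegative. On the other hand,
$$\int_{-R}^R|\xi_s-\zeta|^q\,d\zeta=\frac{2R^{1+q}}{1+q}+O(R^{q-1}),$$
so $\int_{-R}^R\psi\to0$ and $\psi\equiv0$. The singularity at $\xi_s$ forces $\alpha_s=0$. Now apply Fact 2. ∎

Let $n=|V|$. We first choose diagonal matrices $D_0,\dots,D_{4n-1}$ such that the matrices
$$J_s=-M_s^{-1}(N_s+D_s)$$
satisfy $J_{4n-1}\cdots J_0=0$. Suppose $\xi\ne0$ lies in the range of $J_{s-1}\cdots J_0$, and pick $i$ with $\xi_i\ne0$. If $D_s$ is a large multiple of $e_ie_i^\top$, then $J_s\xi$ has no zero entry, because $M_s^{-1}e_i>0$. We can then choose $D_{s+1}$ so that $J_{s+1}J_s\xi=0$. The rank thus drops every two steps until it is zero.

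Put $\xi^s=s\mathbf 1$ for $0\le s<4n$, and $\xi^{4n}=\xi^0$. By Lemma 4, there are maps $H^t$, for $t=0,\dots,3$, of the form
$$H^t_i(\xi)=c^t_i+(w_i^{t+1}-w_i^t)\sum_l\mu_l|\xi_i-\zeta_l|^q$$
such that, whenever $0\le s<4n$ and $s\equiv t\pmod 4$,
$$M_t\xi^{s+1}+N_t\xi^s+H^t(\xi^s)=0,\qquad DH^t(\xi^s)=D_s .$$
Here $\mu_l$ and $\zeta_l$ depend on $i$ and $t$. For each term, join vertex $i$ to a new vertex labelled $w_i^t+\delta\zeta_l$, by an edge of weight $\delta^{1-q}\mu_l$.

Consider a step from $w^{t'}+\delta\xi$ to $w^{t'+1}+\delta\xi'$. If $t'=t$, the force of this new edge is
$$\delta\mu_l|\xi_i-\zeta_l|^q\,(w_i^{t+1}-w_i^t)+O(\delta^2).$$
If $t'\ne t$, it is a constant multiple of $\delta^{1-q}$ plus $O(\delta^{2-q})$.

The old edge forces span $(\mathbb R^4)^V$. We can therefore change the old weights by $O(\delta^{1-q})$ so as to cancel these constant terms and add $\delta c_i^t$. For small $\delta$ the weights remain positive. After division by $\delta$, equation (2) for the step from $w^t+\delta\xi$ to $w^{t+1}+\delta\xi'$ becomes
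$$M_t\xi'+N_t\xi+H^t(\xi)=O(\delta^{1-q}).$$
The error bound holds in $C^1$ near each pair $(\xi^s,\xi^{s+1})$ with $s\equiv t$.

The limiting system has the periodic orbit $(\xi^s)$, whose Jacobian product is zero. By the implicit function theorem and Fact 1, for small $\delta$ the new graph has a stable cycle of period $4n$. Its residuals are nonzero because the $\zeta_l$ avoid the interpolation points.

### B.3 Two labels and unit weights

Rescale all values affinely so that the labels lie in $(0,1)$. Add two vertices labelled $0$ and $1$. Remove the label $y$ from each previously labelled vertex, and join that vertex to $0$ and $1$ with weights $K(1-y)^{1+q}$ and $Ky^{1+q}$, respectively.

Divide the equation at this vertex by $K$ and let $K\to\infty$. In the limit, its value $z$ evolves on its own according to
$$\frac{z'}{1-z'}=\Big(\frac y{1-y}\Big)^{1+q}\Big(\frac z{1-z}\Big)^{-q}.$$
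This recursion has the fixed point $y$, with multiplier $-q$. The limiting map thus has the old cycle, with block triangular Jacobians, and the cycle is stable. Near the cycle, the linear system defining the map is nonsingular at $1/K=0$ and smooth in $1/K$. By Fact 1, a stable cycle exists for large finite $K$.

Let $\bar w$ be a point of this cycle. For each edge $e$, let $m_e$ be its weight and $\bar r_e\ne0$ its residual at $\bar w$. For large $L$, replace $e$ by $n_e$ internally disjoint paths of $L_e$ unit-weight edges, where
$$L_e=\lceil L|\bar r_e|\rceil\ge2,\qquad n_e=\lceil m_eL_e^{1+q}\rceil .$$
The resulting graph is simple, connected and unweighted.

Extend the cycle linearly along the paths. Nearby, the increments $r_j$ along each path are nonzero and share a sign. We may therefore use as coordinates the values at the old vertices and the log-ratios of consecutive increments. At interior vertices, (2) says that $|r_j|^qr'_j$ is constant along the path. Hence each step multiplies every log-ratio by $-q$.

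On the invariant set where all log-ratios vanish, the iteration is IRLS on the old graph with weights $n_eL_e^{-1-q}$. These tend to $m_e$ as $L\to\infty$. By Fact 1, for large $L$ this restricted iteration has a stable cycle that attracts a neighbourhood of the old cycle independent of $L$. The full Jacobians are block triangular and $q<1$, so the cycle is stable on the new graph as well.

Finally, the harmonic solution is linear along the paths. On the old vertices it is harmonic for the conductances $n_e/L_e$, and
$$L^{-q}\,n_e/L_e\to m_e|\bar r_e|^q .$$
Its values there converge to $T(\bar w)$, a point of the old cycle. For large $L$, it therefore lies in the attracted neighbourhood. ∎

## Appendix C. Miscellaneous results

**Proposition 3.** *For $2<p<3$, IRLS has no cycle of period $2$ or $3$ on which all residuals are nonzero.*

*Proof.* The features must span $\mathbb R^d$ for the iteration to be defined. It thus suffices to show that every residual is constant along such a cycle. For period $2$, this follows from (3) and Lemma 1.

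For period $3$, take the inner product of equation (2) for the step $w^t\to w^{t+1}$ with $w^{t+1}-w^{t+2}$, and sum over $t$. This gives $\sum_im_iE\big(r_i(w^0),r_i(w^1),r_i(w^2)\big)=0$, where
$$E(a,b,c)=|a|^qb(b-c)+|b|^qc(c-a)+|c|^qa(a-b).$$
The function $E$ is cyclically symmetric, even and homogeneous. We may therefore assume $a=1\ge|b|,|c|$, so that $|b|^q\le1$ and $|c|^q\ge|c|$.

If $c<0$, then $E\ge b(b-c)+|c|(1-b)=b^2+|c|>0$. If $c>0$, then
$$E\ge b(b-c)-c(1-c)+c(1-b)=(b-c)^2,$$
and $E(1,c,c)=c^q(1-c)^2$. So $E>0$ unless $a=b=c$, and every residual is constant. ∎

**Fact 1 (persistence).** *A stable cycle of a map $T$ has a neighbourhood with the following property. Every map sufficiently close to $T$ in $C^1$ near the cycle has a nearby stable cycle of the same period, which attracts that neighbourhood.*

This is the contraction mapping theorem, applied to the return map in a norm in which its Jacobian has norm below one.

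**Fact 2 (positive spanning; see Davis, 1954).** *A family of vectors positively spans a finite-dimensional space, meaning that every vector is a finite nonnegative combination of its members, if and only if no nonzero linear functional is nonnegative on the whole family. In that case some finite subfamily positively spans. A finite positively spanning family remains so under small perturbations, and some combination of it with strictly positive coefficients equals zero.*
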